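# The Price of Visual Scouts: Cross-Evaluation Bounds for Two-Stage Power Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage power sampling raises response probabilities to a power, pools them by answer, and raises the pooled masses to a second power $\gamma>1$. ReSight-SMC explores this target with visual scouts and corrects each response using only the proposal that produced it. We prove a worst-case limit on such correction and determine the cost of passing it.

We use a black-box model with $J$ scouts and $k$ possible answers. The proposals jointly cover the first-stage target with a known envelope, and the expected number of model calls may be any bound independent of response length. The missing resource is *cross-evaluation*: running a scout along a response that it did not generate. Without it, the worst-case total variation error over all $k$ is at least $(J^{\gamma/2}-1)/(J^{\gamma/2}+1)$. For integer $\gamma$ this floor is attained, and the worst-case cost of exact sampling over all $k$ is exactly $J^\gamma-1$ expected cross-evaluations.

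Our main result covers every real $\gamma>1$, every $k\ge2$, and every fixed number $r$ of parallel batches. Reaching error $1/10$ takes

$$
\Theta_{\gamma,r}\Big(J\min_{0\le s\le r}\big(Jk^{s(1-1/\gamma)}\big)^{1/(s+\gamma^{-1}+\dots+\gamma^{-(r-s)})}\Big)
$$

cross-evaluations. With unlimited batches it takes $\Theta_\gamma(\min\{J^\gamma,Jk^{1-1/\gamma}\})$.

## 1 Introduction

Power sampling draws complete responses from a language model $p$ with probability proportional to $p(y)^\alpha$ (Karan & Du, 2025; Azizi et al., 2026). ReSight-SMC (Zhang et al., 2026) adds two mechanisms that we study together. Visual scouts propose continuations with attention biased toward different image regions. A second stage then pools weight by answer and samples from the $\gamma$-th power of the pooled masses. Zhang et al. prove that their unnormalized first-stage estimate is unbiased, and that the normalized estimate is consistent on each fixed input.

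These guarantees leave open whether the scouts can share the work. Suppose every important response is easy for some scout to find. A response that all $J$ scouts find is then credited $J$ times, while a response that one scout finds is credited once. Unbiasedness restores the balance through rare events with very large weights, and a run of realistic size may never see one. The answer power turns this factor $J$ into $J^\gamma$.

The standard remedy is to ask how likely the other proposals were to generate the same response. In decoding, each such question costs a pass through another scout's branch, and parallel hardware favors asking them in a few batches. We determine how many questions and batches the two-stage target requires.

In the black-box model of Section 3.2, we make three contributions.

- **A cost formula.** For all real $\gamma>1$, we determine the number of cross-evaluations needed for a fixed small error as a function of $J$, $k$ and $r$. The upper and lower bounds differ by a factor polynomial in $r$ and independent of $J$ and $k$.
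- **Sharp constants.** For integer $\gamma\ge2$ and unrestricted $k$, we find the exact error floor without cross-evaluation and the exact expected cost of error zero.
- **An example for ReSight-SMC.** Take 19 regions, $\gamma=2$ and four answers. The target can give one answer probability about $0.99$ while the sampler returns it with probability at most about $1/4$. This persists until the particle count is exponential in the length of the scout episode.

## 2 Related work

**Answer-level sharpening.** Arzhantsev et al. (2026) sample approximately from a powered answer marginal. Given independent samples from the marginal, an integer power can be sampled exactly by waiting for $\gamma$ fresh samples to agree (Shao et al., 2025). Yan et al. (2026) reduce the expected number of samples to the optimal order $k^{1-1/\gamma}$. In our setting, samples from the marginal are not available directly, and cheap partial checks give information about them.

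**Multiple importance sampling.** The balance heuristic (Veach & Guibas, 1995) evaluates every proposal on every sample. Elvira et al. (2015) lower the cost by mixing only within blocks of proposals, an idea that we borrow for Theorem 3. Rowan & Khisti (2026) apply multiple importance sampling to guided language-model inference. Block & Shetty (2026) characterize sampling and normalizer estimation from one proposal in terms of coverage.

**Unions of sets.** Crediting an element to the first set that contains it is due to Karp & Luby (1983). Karp, Luby & Madras (1989) obtain cost linear in the number of sets by stopping membership tests early; see also Har-Peled & Mahabadi (2019). Our tickets adapt these ideas. Bringmann et al. (2024) prove a matching lower bound for union volume estimation. They hide informative elements behind a large shared part, as we do.

Combining union sampling with Yan et al. gives $O(Jk^{1-1/\gamma})$ cross-evaluations for integer $\gamma$ and unlimited batches. This is the best bound that we know how to derive from earlier work. We show that it is optimal for $k\le J^\gamma$, improve it for larger $k$, and treat real exponents and limited batches.

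**Random scaling and limited adaptivity.** Our race uses the random scaling of precision sampling (Andoni et al., 2011), in the exponential form used by Jayaram & Woodruff (2018). Exponents such as $1/(2^r-1)$ occur in parallel maximum finding (Valiant, 1975) and batched bandits (Perchet et al., 2016). Our lower bound follows the round-elimination approach, which Agarwal et al. (2017) apply to coin problems. The new ingredient is to hide answers among other answers and responses among other responses at the same time.

## 3 Method

### 3.1 Overview

The sampler first converts draws into *tickets*, which have the right probabilities except for repeated counting across scouts. Cross-evaluation removes the repeats. A race between answers then supplies the second power. Only tickets that can still affect the race need to be checked, so each batch checks the remaining contenders to a greater depth.

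### 3.2 Target and access model

Fix $\alpha>1$ and $\gamma>1$, and let $J,k\ge2$. An autoregressive model $p$ generates responses from a finite set. A known map $\operatorname{Ans}$ sends responses to $[k]=\{1,\dots,k\}$. Put

$$
\varphi(y)=p(y)^\alpha,\qquad Z=\sum_y\varphi(y),\qquad
\mu(a)=\sum_{\operatorname{Ans}(y)=a}\varphi(y),\qquad
Q(a)=\frac{\mu(a)^\gamma}{\sum_b\mu(b)^\gamma}.
$$

The *error* of a sampler is the total variation distance between its output law and $Q$.

The anchor proposal $q_0$ uses locally powered base conditionals. The scout proposals $q_1,\dots,q_J$ use the same conditionals except during an episode that starts at a fixed checkpoint. A sampler has three operations.

1. A **base query** returns the base next-token distributions along a chosen string.
2. A **draw** from $q_j$ returns a sampled response, with the next-token distributions of $p$ and $q_j$ along it. It may start from any chosen prefix that ends no later than the checkpoint.
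3. A **cross-evaluation** returns the next-token distributions of a chosen scout along a chosen string.

A *batch* is a list of cross-evaluations fixed before any of their results are seen. The other operations may be used adaptively between batches. Side information, such as a router's attention scores, is taken to be constant across our hard instances.

**Coverage.** The sampler is given numbers $B$ and $C$ such that

$$
\varphi(y)\le B\max_{0\le j\le J}q_j(y)\quad\text{for all }y,\qquad B\le CZ. \tag{1}
$$

**Budget.** The expected total number of operations must have a finite bound independent of the response and episode lengths. This bound may depend arbitrarily on $J,k,C,r$, the exponents and the error tolerance. Some such condition is needed to exclude enumerating all responses.

ReSight-SMC makes no cross-evaluations. Each scout branch runs only along its own tokens, and resampling does not occur within the episode.

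### 3.3 Tickets

Define

$$
A_0=\{y:\varphi(y)\le Bq_0(y)\},\qquad
A_j=\{y\notin A_0:\varphi(y)\le Bq_j(y)\}\quad(j\ge1).
$$

By (1), these sets cover all responses. Choose $j$ uniformly from $\{0,\dots,J\}$ and draw $y\sim q_j$. If $y\in A_j$, keep $(j,y)$ with probability $\varphi(y)/(Bq_j(y))$. Repeat until a pair is kept, and call that pair a *ticket*. Its law is

$$
\frac{\varphi(y)\mathbf 1[y\in A_j]}{\nu},\qquad
\nu=\sum_j\sum_{y\in A_j}\varphi(y)\in[Z,JZ].
$$

A ticket takes at most $(J+1)C$ expected draws and no cross-evaluations.

For real $t\in[1,J]$, a ticket $(j,y)$ *survives depth $t$* if $y\notin A_i$ for every scout $i$ with $0<j-i<t$. Checking this takes fewer than $t$ cross-evaluations. A ticket *passes* if it survives depth $J$. A *backward scan* decides whether it passes by testing scouts $j-1,j-2,\dots,1$ and stopping at the first that covers $y$.

Let $\rho_t(a)$ be the probability that a ticket has answer $a$ and survives depth $t$. Write $\rho=\rho_J$.

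### 3.4 The answer race

Draw independent unit exponential variables $E_1,\dots,E_k$. Give answer $a$ a Poisson clock of rate $E_a^{-1/\gamma}$. At each ring of this clock, generate a fresh ticket. If its answer is $a$, the ticket *arrives* at that time; otherwise discard it.

The *winner* is the first answer to collect $h$ passing tickets, where $h$ is a constant chosen in Appendix A. Its law is close to $Q$. It remains to identify the winner cheaply.

### 3.5 Batched checking

In a list of arrived tickets, the *due time* of a ticket is the later of two times: its own arrival, and the arrival of the $h$-th listed ticket with the same answer. It is infinite if the list has fewer than $h$ such tickets.

Choose depths $1=t_0\le\dots\le t_r=J$ and integer quotas $U_0,\dots,U_{r-1}$. Let $\mathcal L_0$ be the whole arrival stream. For $i=0,\dots,r-1$:

1. Retain the $U_i$ tickets of $\mathcal L_i$ with the earliest due times, or all tickets if there are fewer.
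2. Check them to depth $t_{i+1}$ in one batch.
3. Let $\mathcal L_{i+1}$ be the list of survivors.

Return the answer with the earliest due time in $\mathcal L_r$, or any answer if none is finite. For $i=0$, it is enough to run the clocks until $U_0$ tickets are due.

## 4 Results

### 4.1 Cost across scouts, answers and batches

Fix $0<\varepsilon\le1/10$. Let $m_r(J,k)$ be the least $m$ with the following property. For every $C$, some sampler has error at most $\varepsilon$ on all instances satisfying (1), and always uses at most $m$ cross-evaluations in at most $r$ batches. Define $m_\infty$ in the same way with no limit on batches. Put

$$
\sigma_l=\sum_{i=1}^l\gamma^{-i},\qquad
\Psi_r(J,k)=J\min_{s\in\{0,\dots,r\}}\big(Jk^{s(1-1/\gamma)}\big)^{1/(s+\sigma_{r-s})}.
$$

**Theorem 1 (limited batches).** For every real $\gamma>1$ there are positive constants $c_\gamma$ and $c'_{\gamma,\varepsilon}$ such that, for all $J,k\ge2$ and $r\ge1$,

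$$
c_\gamma\,r^{-3}\,\Psi_r(J,k)\le m_r(J,k)\le c'_{\gamma,\varepsilon}\,r^2\,\Psi_r(J,k).
$$

**Theorem 2 (unlimited batches).** For every real $\gamma>1$ and all $J,k\ge2$,

$$
m_\infty(J,k)=\Theta_{\gamma,\varepsilon}\big(\min\{J^\gamma,\,Jk^{1-1/\gamma}\}\big).
$$

Table 1 evaluates these bounds at the exponent used by Zhang et al.

*Table 1: Optimal order of cross-evaluations at $\gamma=2$.*

| Batches | Cost |
|---|---|
| 1 | $\min\{J^2k^{1/2},\ J^3\}$ |
| 2 | $\min\{J^{3/2}k^{1/2},\ J^{5/3}k^{1/3},\ J^{7/3}\}$ |
| 3 | $\min\{J^{4/3}k^{1/2},\ J^{7/5}k^{2/5},\ J^{11/7}k^{2/7},\ J^{15/7}\}$ |
| unlimited | $\min\{Jk^{1/2},\ J^2\}$ |

### 4.2 Sharp constants

Let $\varepsilon^*(m)$ be the infimum of the worst-case errors achievable for every $k$ and $C$ with at most $m$ *expected* cross-evaluations. Batches are unlimited.

**Theorem 3 (error floor and exact sampling).** Let $D=J^\gamma$. For real $\gamma>1$ and $0\le m\le D-1$,

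$$
\varepsilon^*(m)\ge\frac{(\sqrt D-\sqrt{m+1})^2}{D-1}.
$$

This bound already holds for $C=2$. If $\gamma$ is an integer and $m=b^\gamma-1$ for a divisor $b$ of $J$, then some sampler with this budget has error at most

$$
\frac{\sqrt D-\sqrt{m+1}}{\sqrt D+\sqrt{m+1}}.
$$

In particular, for integer $\gamma\ge2$ we have $\varepsilon^*(0)=(J^{\gamma/2}-1)/(J^{\gamma/2}+1)$. Also, $J^\gamma-1$ expected cross-evaluations are necessary and sufficient to sample exactly for all $k$.

**Corollary 4 (ReSight-SMC).** Consider any algorithm that makes at most $N$ operations and no cross-evaluations, and let $2^d\ge2J$. There is an instance with $C=2$, an episode of $2d+1$ tokens and an answer $a$ such that

$$
Q(a)\ge\frac{J^\gamma}{J^\gamma+k-1}-\gamma2^{-d},\qquad
\Pr(\text{output}=a)\le\frac1k+5N^2J2^{-d}.
$$

ReSight-SMC with $K$ islands, $M$ particles per island and horizon $H$ is such an algorithm, with $N\le KM(H+1)$. Its region bank has $4+9+3+3=19$ members. At $J=19$ and $\gamma=2$, the floor over all $k$ is $0.9$, and exact sampling costs $360$ expected cross-evaluations.

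## 5 Discussion

### 5.1 Where the exponents come from

After checks to depth $t$, a response is still overcounted by a factor of order at most $\Delta=J/t$. The number of tickets that can then affect the race is of order at most

$$
n(\Delta)=\min\{\Delta k^{1-1/\gamma},\ \Delta^\gamma\}. \tag{2}
$$

A batch of $m$ cross-evaluations therefore reduces $\Delta$ to about $Jn(\Delta)/m$. The index $s$ in $\Psi_r$ counts the batches spent on the linear branch of (2).

When $k\ge J^\gamma$, only the power branch occurs, and $\Psi_r=J^{\gamma+(\gamma-1)/(\gamma^r-1)}$. Then $O(\log\log J)$ batches come within a polylogarithmic factor of $m_\infty$. For bounded $k$, the inequality $\Psi_r\ge J^{1+1/r}$ shows that the same goal needs $\Omega(\log J/\log\log J)$ batches.

### 5.2 Efficiency

The number of cross-evaluations does not grow with $C$, so poor coverage costs only additional draws. A single batch costs a factor of order $J$ more than full adaptivity. Our samplers use $C\cdot\operatorname{poly}(J,k,r)$ expected draws for fixed $\gamma$ and $\varepsilon$. We have not optimized this number.

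### 5.3 Limitations

The lower bounds are worst-case and black-box. We do not claim that attention-biased proposals in trained models resemble the hard instances, and we report no experiments. The bounds are compatible with the consistency theorem of Zhang et al., which fixes the input before the particle count grows.

The upper bounds need the envelope $B$, and the race needs the list of answers. The lower bound in Theorem 1 uses $C$ polynomial in $J$, whereas the other lower bounds use $C=2$. The sharp constants are proved only for integer $\gamma$.

## 6 Conclusion

Joint coverage by the scouts is not enough for accurate two-stage power sampling when each scout is evaluated only on its own responses. Cross-evaluation closes the gap. In the black-box model, its cost is determined up to constants for every real answer exponent above one and every fixed number of batches. For integer exponents and unrestricted answer sets, the error floor and the cost of exact sampling are determined exactly.

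## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- Arzhantsev et al. Work on marginal sharpening, 2026, as cited by Zhang et al. (2026).
- S. Azizi et al. Power-SMC: low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273, 2026.
- A. Block, A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.
- K. Bringmann, K. G. Larsen, A. Nusser, E. Rotenberg, Y. Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. arXiv:2410.00996, 2024.
- V. Elvira, L. Martino, D. Luengo, M. Bugallo. Efficient multiple importance sampling estimators. arXiv:1505.05391, 2015.
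- S. Har-Peled, S. Mahabadi. Near neighbor: who is the fairest of them all? arXiv:1906.02640, 2019.
- R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS, 2018.
- A. Karan, Y. Du. Reasoning with sampling: your base model is smarter than you think. arXiv:2510.14901, 2025.
- R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS, 1983.
- R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- J. Rowan, A. Khisti. Multiple importance sampling for guided speculative inference. arXiv:2610.33368, 2026.
- C. Shao et al. Continuous autoregressive language models. arXiv:2510.27688, 2025.
- L. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 1975.
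- E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.
- X. Yan, K. Liu, Z. Chen, K. Kawaguchi, C. H. Lee. Exact probability powering from samples alone at the collision scale. arXiv:2612.47133, 2026.
- Y. Zhang et al. ReSight-SMC: two-stage power sampling via island SMC with visual scouts. arXiv:2609.34905, 2026.

## A Tickets and the race

**Proposition 1 (tickets).** For every answer $a$ and $1\le t\le J$,

$$
\rho(a)=\frac{\mu(a)}\nu,\qquad \rho_t(a)\le\frac{2J}t\rho(a),\qquad
\mathbb E\big[\text{scan cost}\cdot\mathbf 1[\text{answer}=a]\big]\le(J-1)\rho(a).
$$

*Proof.* A response in $A_0$ has one ticket, which passes at no cost. For any other response $y$, let $j_1<\dots<j_l$ be the scouts with $y\in A_j$. Each of its tickets has probability $\varphi(y)/\nu$.

Only the ticket with index $j_1$ passes. Indices that survive depth $t$ are at least $t$ apart, so there are at most $1+(J-1)/t\le2J/t$ of them. The scan costs of all $l$ tickets add to

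$$
(j_1-1)+(j_2-j_1)+\dots+(j_l-j_{l-1})\le J-1.
$$

Sum over the responses with answer $a$. ∎

Let $T_*$ be the time at which the race is won. For a time $\tau$, call a depth-$t$ survivor *relevant* if it arrives by $\tau$ and its answer has at least $h$ depth-$t$ survivors by $\tau$. Let $R_t$ be the number of relevant depth-$t$ survivors.

**Proposition 2 (race).** There are constants $h,c$, depending only on $\gamma$ and $\varepsilon$, and a deterministic time $\tau$, depending on the instance, such that:

1. The winner's law is within $\varepsilon/8$ of $Q$.
2. $\Pr(T_*>\tau)\le3\varepsilon/8$.
3. $\mathbb E R_t\le c\,n(J/t)$ for all $1\le t\le J$, with $n$ as in (2).
4. Scanning all tickets that arrive by $\tau$ has expected cost at most $cJk^{1-1/\gamma}$.

*Proof.* Answers with $\rho(a)=0$ have no tickets, so we ignore them.

**(a) Law of the winner.** Answer $a$ collects its $h$-th passing ticket at time $T_a=G_aE_a^{1/\gamma}/\rho(a)$. Here the $G_a$ are independent $\operatorname{Gamma}(h,1)$ variables, independent of the $E_a$. Put $Y_a=(h/G_a)^\gamma$.

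As $h\to\infty$, $Y_a\to1$ in probability and $\mathbb EY_a=h^\gamma\Gamma(h-\gamma)/\Gamma(h)\to1$. Since $Y_a\ge0$, it follows that $\mathbb E|Y_a-1|\to0$. Choose an integer $h>\gamma$ with $\mathbb E|Y_a-1|\le\varepsilon/8$.

Given the $G_a$, the variables $T_a^\gamma$ are independent exponentials with rates $\rho(a)^\gamma Y_a/h^\gamma$. The winner therefore has conditional law $Q(a)Y_a/S$, where $S=\sum_aQ(a)Y_a$. Its distance from $Q$ is at most

$$
\tfrac12|1-S|+\tfrac12\sum_aQ(a)|Y_a-1|\le\sum_aQ(a)|Y_a-1|.
$$

Taking expectations proves claim 1.

**(b) Winning time.** Set $\tau_0=h(2\log(8/\varepsilon))^{1/\gamma}$ and $\tau=\tau_0/\|\rho\|_\gamma$. Given the $G_a$, the probability that $T_*>\tau$ is $(\varepsilon/8)^{2S}$. Markov's inequality gives $\Pr(S<1/2)\le\varepsilon/4$. This proves claim 2.

**(c) Relevant tickets.** Let $\Delta=J/t$, and let $X_a$ count the depth-$t$ survivors of answer $a$ that arrive by $\tau$. Given $E_a$, it is Poisson with mean $\lambda_aE_a^{-1/\gamma}$, where

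$$
\lambda_a=\tau\rho_t(a)\le2\tau_0\Delta\,\rho(a)/\|\rho\|_\gamma .
$$

We have $\mathbb EE_a^{-1/\gamma}=\Gamma(1-1/\gamma)<\infty$ and $\|\rho\|_1\le k^{1-1/\gamma}\|\rho\|_\gamma$. Hence $\mathbb ER_t\le\sum_a\mathbb EX_a=O(\Delta k^{1-1/\gamma})$.

For the other branch of (2), let $X$ be Poisson with mean $z$. The variable $X\mathbf 1[X\ge h]$ is bounded both by $X$ and by $X(X-1)\cdots(X-h+1)$, so its mean is at most $\min\{z,z^h\}$. The density of $\lambda_aE_a^{-1/\gamma}$ at $z$ is at most $\gamma\lambda_a^\gamma z^{-\gamma-1}$. Thus

$$
\mathbb ER_t\le\sum_a\gamma\lambda_a^\gamma\int_0^\infty\min\{z,z^h\}z^{-\gamma-1}\,dz
\le\gamma(2\tau_0\Delta)^\gamma\Big(\frac1{h-\gamma}+\frac1{\gamma-1}\Big).
$$

This proves claim 3.

**(d) Scan cost.** By Proposition 1, the expected cost is at most $\tau\,\Gamma(1-1/\gamma)(J-1)\|\rho\|_1$. This proves claim 4. ∎

## B Upper bounds

**Proposition 3 (balanced depths).** Let $\Lambda=\Psi_r(J,k)/J$. There are reals $J=\Delta_0\ge\dots\ge\Delta_r=1$ with $n(\Delta_i)=\Lambda\Delta_{i+1}$ for all $i<r$. Consequently, the depths $t_i=J/\Delta_i$ satisfy

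$$
t_{i+1}\,n(\Delta_i)=\Psi_r(J,k)\qquad(i<r). \tag{3}
$$

*Proof.* Put $\kappa=k^{1-1/\gamma}$, so that $n^{-1}(z)=\max\{z/\kappa,z^{1/\gamma}\}$. For a trial value $\Lambda\ge1$, set $\Delta_r=1$ and $\Delta_i=n^{-1}(\Lambda\Delta_{i+1})$.

The map being iterated is increasing and sends $1$ to at least $1$, so $\Delta_i\ge\Delta_{i+1}$. The value $\Delta_0$ is continuous in $\Lambda$, equals $1$ at $\Lambda=1$, and tends to infinity. Choose $\Lambda$ so that $\Delta_0=J$.

Applying the root branch $r-s$ times and then the linear branch $s$ times gives $\Lambda^{s+\sigma_{r-s}}\kappa^{-s}$. For each $s$, this is at most $\Delta_0$. Equality holds for some $s$, because the root branch attains the maximum exactly when $z\le k$, and the successive arguments $z$ are nondecreasing. Therefore

$$
J=\max_s\Lambda^{s+\sigma_{r-s}}\kappa^{-s}.
$$

Solving for $\Lambda$ gives $\Psi_r/J$. ∎

### B.1 Upper bounds in Theorems 1 and 2

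**Correctness.** Take any depths and quotas. Suppose that $T_*\le\tau$ and $R_{t_i}\le U_i$ for every $i<r$.

All tickets in $\mathcal L_i$ survive depth $t_i$. Those due by $\tau$ are therefore relevant, and all of them are retained. If $\mathcal L_i$ contains the winner's first $h$ passing tickets, each of these is due by $T_*$, so they also belong to $\mathcal L_{i+1}$. By induction they belong to $\mathcal L_r$. Every ticket in $\mathcal L_r$ passes, so no other answer is due earlier. The sampler thus returns the winner.

**Cost.** Put $\psi_i=t_{i+1}n(J/t_i)$ and $V=\sum_{i<r}\sqrt{\psi_i}$. Choose

$$
U_i=\Big\lfloor\frac{2cV\sqrt{\psi_i}}{\varepsilon\,t_{i+1}}\Big\rfloor .
$$

By Proposition 2 and Markov's inequality,

$$
\sum_{i<r}\Pr(R_{t_i}>U_i)\le\sum_{i<r}\frac{c\,n(J/t_i)}{U_i+1}\le\frac\varepsilon2 .
$$

The total error is at most $\varepsilon/8+3\varepsilon/8+\varepsilon/2=\varepsilon$. The number of cross-evaluations is at most

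$$
\sum_{i<r}t_{i+1}U_i\le2cV^2/\varepsilon. \tag{4}
$$

The balanced depths give $V^2=r^2\Psi_r$. This proves the upper bound in Theorem 1.

**Unlimited batches.** Take $r=\lceil\log_2J\rceil$ and $t_i=\min\{2^i,J\}$. Then $\psi_i\le2J^\gamma2^{-i(\gamma-1)}$, so (4) is $O(J^\gamma)$.

Alternatively, scan each ticket as it arrives until the race is won. Abort if the cost would exceed $2cJk^{1-1/\gamma}/\varepsilon$. Claims 1, 2 and 4 of Proposition 2 bound the error by $\varepsilon$. The cheaper of the two methods gives the upper bound in Theorem 2.

**Number of draws.** Some answer has $\rho(a)\ge1/(kJ)$. Each method stops its clocks by the time this answer has $U_0+h$ passing tickets, where $U_0=0$ for the scanning method. That takes at most $kJ(U_0+h)$ expected rings of its clock, and expected time of the same order. The other clocks are independent of it and have finite mean rate. Hence $O(k^2J(U_0+h))$ tickets are generated in expectation, which meets the budget condition. ∎

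### B.2 Upper bound in Theorem 3

Differentiation gives, for $W>1$ and $1\le u\le W$,

$$
\max_{0\le z\le1}\Big[\frac{Wz}{1+(W-1)z}-uz\Big]=\frac{(\sqrt W-\sqrt u)^2}{W-1}. \tag{5}
$$

Split the scouts into consecutive blocks of size $b$, and end each backward scan at the start of its block. A scan succeeds if it finds no covering scout. Let $\rho'(a)$ be the probability that a ticket has answer $a$ and its scan succeeds. Applying the argument of Proposition 1 within each block gives

$$
\rho\le\rho'\le(J/b)\rho,\qquad\rho_1\le b\rho',\qquad
\mathbb E\big[\text{scan cost}\cdot\mathbf 1[\text{answer}=a]\big]\le(b-1)\rho'(a).
$$

A trial generates $\gamma$ tickets. If their answers agree, scan them in turn and stop at the first failure. If all scans succeed, return the common answer. In every other case start a new trial.

A trial returns $a$ with probability $\rho'(a)^\gamma$. Its expected cost is at most

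$$
\sum_a\sum_{i=1}^\gamma\rho'(a)^{i-1}\,(b-1)\rho'(a)\,\rho_1(a)^{\gamma-i}
\le(b^\gamma-1)\sum_a\rho'(a)^\gamma .
$$

By Wald's identity, the total expected cost is at most $b^\gamma-1$. The expected number of trials is at most $J^\gamma k^{\gamma-1}$, so the budget condition holds.

The output law is $Q$ reweighted by factors in $[1,W]$, where $W=(J/b)^\gamma=D/(m+1)$. If $W=1$, it equals $Q$. Otherwise a set of $Q$-mass $z$ receives mass at most $Wz/(1+(W-1)z)$. By (5) with $u=1$, the error is at most $(\sqrt W-1)/(\sqrt W+1)$. ∎

## C Keyed instances

All lower bounds use one family of autoregressive models. Fix $k'\le k$ and $d$ with $2^d\ge2J$.

**Base model.** All tokens before the checkpoint are forced. During the episode, the model emits a uniform answer $a\in[k']$ and then uniform bit strings $u,v\in\{0,1\}^d$. Call $w=(a,u)$ a *row*.

If the pair $(w,v)$ is *marked*, the response ends. Otherwise the model emits $\ell=\lceil2d/(\alpha-1)\rceil$ fair bits and then ends. Every conditional is uniform on its support, so $q_0=p$.

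**Scouts.** A *pattern* assigns to each row a family of disjoint nonempty subsets of $[J]$, called *teams*. In each row, every team receives a key in $\{0,1\}^d$, shared by its members. Every scout outside the teams receives its own key. The keys of a row are uniformly random subject to being distinct, independently across rows.

The pair $(w,v)$ is marked exactly when $v$ is a team key of row $w$. Scout $j$ draws $w$ uniformly. With probability $1/2$ it sets $v$ to its key, and otherwise it draws $v$ uniformly. In particular, every scout has the support required for importance correction.

**Masses and coverage.** Put $g=(k'4^d)^{-\alpha}$ and $B=2k'2^dg$.

A marked response has $\varphi(y)=g\le Bq_j(y)$ for each member $j$ of its team. An unmarked response has $\varphi(y)\le g2^{-\ell-2d}\le Bq_0(y)$. The continuations of one unmarked pair have total mass at most $g4^{-d}$.

Let $c_a$ be the total number of teams in the rows of answer $a$. Then

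$$
c_a\le\mu(a)/g\le c_a+1,\qquad \frac BZ\le\frac{2k'2^d}{\sum_ac_a}. \tag{6}
$$

**The reduced game.** A *reveal* of $(w,j)$ reports whether scout $j$ belongs to a team in row $w$, and which previously revealed scouts of that row are its teammates. In the reduced game, a scout draw is a reveal in a uniformly random row. A cross-evaluation is a reveal in a chosen row. No other information is available.

**Proposition 4 (removing the keys).** A sampler limited to $N$ operations can be simulated in the reduced game. For every pattern, the real and simulated executions can be coupled to agree except with probability $2NJ2^{-d}$.

*Proof.* The simulator generates keys as they are revealed. It uses a revealed teammate's key if there is one, and a uniform unused key otherwise. This gives the keys their correct law. Knowing a scout's key is enough to generate its tokens and conditionals in that row.

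The base conditionals needed by one operation depend only on whether one pair $(w,v)$ is marked. The simulator treats the pair as marked exactly when $v$ is a revealed team key. It errs only if $v$ is an unrevealed team key. Given the simulated history, each of the at most $J$ such keys is uniform over at least $2^d-J\ge2^{d-1}$ strings. A union bound over the operations completes the proof. ∎

We force simulated executions to respect every hard limit of the sampler, stopping them if necessary. We also use the following bound: the expected number of draws that land in a previously revealed row is at most $N^22^{-d}$.

## D Lower bounds with unlimited batches

**Proposition 5 (planted answers).** Let $2\le k'\le k$, $\delta\in\{1/k',2/k',\dots,1\}$ and $\theta\in[0,1]$. Put $x=1+\theta(J-1)$. If a sampler has error at most $\varepsilon$ and at most $m$ expected cross-evaluations on all instances with $C=2$, then

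$$
\varepsilon\ge\frac{\delta x^\gamma}{1-\delta+\delta x^\gamma}-\delta(1+\theta m). \tag{7}
$$

Here $\varepsilon$ may be any number in $[0,1]$.

*Proof.* In the *null* pattern, every row has the single team $[J]$. For the *planted* pattern, choose a uniform set $\mathcal T$ of $\delta k'$ answers. In each of them choose $\lfloor\theta2^d\rfloor$ rows uniformly, and split the team of each chosen row into $J$ singletons. By (6), both patterns satisfy (1) with $C=2$ and the same $B$.

Stop the sampler after $N$ operations and run its simulation on the null pattern. This run is independent of the planting, so its output lies in $\mathcal T$ with probability at most $\delta$. By Proposition 4, it makes at most $m+2N^2J2^{-d}$ expected cross-evaluations.

The first reveal in a row has the same result under both patterns. The two simulations therefore agree unless the null run makes a second reveal in a split row. A second reveal needs a cross-evaluation or a draw that lands in a previously revealed row. Each row is split with probability at most $\delta\theta$.

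Applying Proposition 4 once more, the stopped sampler satisfies

$$
\Pr_{\text{planted}}(\text{output}\in\mathcal T)\le\delta(1+\theta m)+5N^2J2^{-d}. \tag{8}
$$

Some fixed choice of planting and keys also satisfies (8).

By (6), $Q(\mathcal T)$ tends to the first term of (7) as $d\to\infty$. By the budget condition and Markov's inequality, stopping changes the output with probability $O(1/N)$, uniformly in $d$. Let $d\to\infty$ and then $N\to\infty$. ∎

**Lower bound in Theorem 2.** Take $k'=\min\{k,\lfloor J^\gamma\rfloor\}$, $\delta=1/k'$ and $x=k'^{1/\gamma}$. Then $\theta=(x-1)/(J-1)\le x/J$. For every integer $k'\ge2$,

$$
\frac{k'}{2k'-1}-\frac1{k'}\ge\frac16 .
$$

With $\varepsilon\le1/10$, inequality (7) gives $\theta m/k'\ge1/15$. Therefore

$$
m\ge\tfrac1{15}Jk'^{1-1/\gamma}\ge\tfrac1{30}\min\{Jk^{1-1/\gamma},J^\gamma\}.\qquad∎
$$

**Lower bound in Theorem 3.** Take $\theta=1$. As $k'$ varies, $\delta$ ranges over all rationals in $(0,1]$. Maximize (7) using (5) with $W=D$ and $u=m+1$. ∎

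**Proof of Corollary 4.** Apply (8) with $k'=k$, $\delta=1/k$, $\theta=1$ and $m=0$. By (6), the planted answer has target probability at least $(1+2^{-d})^{-\gamma}J^\gamma/(J^\gamma+k-1)$. Finally, $(1+2^{-d})^{-\gamma}\ge1-\gamma2^{-d}$. ∎

## E Lower bound with limited batches

We now prove the lower bound in Theorem 1. Since $\Psi_r\le J^{\gamma+1}$, the case $J<8$ follows from the lower bound in Theorem 2. Assume $J\ge8$.

Suppose that, for every $C$, error $1/10$ is achievable with $m\le\Psi_r$ cross-evaluations in $r$ batches. Take $\Delta_i$ and $t_i$ from Proposition 3, and set

$$
L=100\cdot2^\gamma r,\qquad\zeta=\frac1{400(m+J)},\qquad C=4/\zeta .
$$

**(a) Rows with a bias.** Each row will have at most one team. A row with *bias* $\beta\in[0,1]$ has the nonempty team $S\subseteq[J]$ with probability

$$
\zeta\,\beta^{|S|-1}(1-\beta)^{J-|S|},
$$

where $0^0=1$. Grouping these sets by their least element shows that the row has a team with probability $\zeta f(\beta)$, where

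$$
f(\beta)=\sum_{l=0}^{J-1}(1-\beta)^l,\qquad f(0)=J,\qquad1\le f(\beta)\le\min\{J,1/\beta\}.
$$

A fixed scout belongs to a team with probability $\zeta$, whatever the bias. Given that it does, each other scout is its teammate independently with probability $\beta$.

**(b) Hiding one answer at every level.** For $i<r$, put

$$
x_i=\min\{\Delta_i,k^{1/\gamma}\},\qquad k_i=\lceil x_i^\gamma/L\rceil,\qquad
\omega_i=\max\Big\{\frac{\Delta_i}{Lx_i}-1,\,0\Big\}.
$$

Since $n(\Delta_i)=\Delta_ix_i^{\gamma-1}$,

$$
k_i(1+\omega_i)\ge n(\Delta_i)/L^2. \tag{9}
$$

Use one *special* answer $a_*$, one *reference* answer, and $k_i-1$ answers of *level $i$* for each $i<r$. Their total number is $k'\le2+\lfloor k/200\rfloor\le k$. Assign these roles to $[k']$ by a uniform permutation.

In every answer, label the rows independently. A row is a *main* row with probability proportional to $1$, and a *level-$i$ decoy* with probability proportional to $\omega_i$. Given the labels, draw the teams independently with the following biases.

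| Row | Bias |
|---|---|
| level-$i$ decoy in any answer | $1/t_i$ |
| main row of a level-$i$ answer | $1/t_i$ |
| main row of the reference answer | $0$ |
| main row of $a_*$, called a *special row* | a parameter $\beta$ |

**(c) The target depends on $\beta$.** As $d\to\infty$, the law of large numbers and (6) make the answer masses asymptotically proportional to $f(\text{main bias})+f_{\rm dec}$, where $f_{\rm dec}=\sum_i\omega_if(1/t_i)$. Because $f\ge1$, condition (1) holds with our $C$ with probability tending to one.

If $\omega_i>0$, then $x_i=k^{1/\gamma}$. Hence

$$
f_{\rm dec}\le\sum_i\omega_it_i\le\frac{rJ}{Lk^{1/\gamma}}\le\frac J{200}.
$$

In these units, a level-$i$ answer has mass at most $2J/x_i$. The $\gamma$-th powers of the masses of all level answers therefore add to at most $r2^\gamma J^\gamma/L=J^\gamma/100$. The reference answer has mass $J+f_{\rm dec}$.

For $\beta=0$, the limit of $Q(a_*)$ is thus at least $1/2.01>0.49$. For $\beta=8/J$, it is at most $(1/8+1/200)^\gamma\le0.13$.

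**(d) Reduction to coins.** Choose $N$, independently of $d$, so that stopping the sampler after $N$ operations changes its output with probability at most $0.01$ on valid instances. Apply Proposition 4. Then replace the reduced game by the following *coin game*.

- A draw in a previously revealed row ends the game.
- A draw in a fresh row reports team membership with probability $\zeta$. If it does, that row becomes a *coin*.
- A cross-evaluation of a new scout in a coin row is an independent *flip* with that row's bias. Heads means that the scout is a teammate.
- A cross-evaluation in any other row reports no membership.

Repeated cross-evaluations repeat their earlier result. By (a), the second and third rules agree with the reduced game. The first rule applies with probability at most $N^22^{-d}$. The last rule errs with conditional probability at most $\zeta/(1-\zeta J)\le2\zeta$ per cross-evaluation, and hence with probability at most $0.005$ in total.

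Write $P_\beta$ for the law of the coin game, including the roles and labels. Combining (c) with the sampler's error bound gives, for large $d$,

$$
P_0(\text{output}=a_*)-P_{8/J}(\text{output}=a_*)
\ge0.36-2(0.1+0.01+0.005)-o(1)>0.1. \tag{10}
$$

**(e) Special rows are hidden when their bias is $1/t_i$.** Let $F_l$ be the number of flips of special rows in the first $l$ batches, with $F_0=0$. Put $\xi=mL^2/\Psi_r$.

Fix $i<r$ and work under $P_{1/t_i}$. Erase the distinction between $a_*$ and the level-$i$ answers. Within these $k_i$ answers, also erase the distinction between main rows and level-$i$ decoys. The remaining labels determine all biases. Given them, the execution is therefore independent of the erased information.

Under this conditioning, each row is special with probability at most $1/(k_i(1+\omega_i))$. There are at most $m$ flips. By (9) and (3),

$$
\mathbb E_{1/t_i}[F_{i+1}]\le\frac{mL^2}{n(\Delta_i)}=\xi\,t_{i+1}. \tag{11}
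$$

**(f) Passing from one batch to the next.** Let $\mathcal E_i$ be the event that $F_l\le t_l/2$ for all $l\le i$. The event $\mathcal E_0$ always holds.

Consider the roles, the labels and the whole history up to the choice of batch $i+1$. These determine $\mathcal E_i$. They also determine $F_{i+1}$, because a batch is fixed before its results are seen.

Under $P_0$, every flip of a special row is tails. Any such history has likelihood under $P_{1/t_i}$ equal to $(1-1/t_i)^{F_i}$ times its likelihood under $P_0$. On $\mathcal E_i$, this factor is at least $1-F_i/t_i\ge1/2$. Together with (11), this gives

$$
\mathbb E_0[F_{i+1}\mathbf 1_{\mathcal E_i}]\le2\xi\,t_{i+1}\qquad(i<r). \tag{12}
$$

Markov's inequality now yields $P_0(\mathcal E_i\setminus\mathcal E_{i+1})\le4\xi$. Hence $P_0(\mathcal E_{r-1}^c)\le4(r-1)\xi$.

**(g) The last batch.** Couple $P_0$ and $P_{8/J}$ so that they agree until a flip of a special row is heads under $P_{8/J}$. By (12) and $t_r=J$, they disagree with probability at most

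$$
P_0(\mathcal E_{r-1}^c)+\frac8J\,\mathbb E_0[F_r\mathbf 1_{\mathcal E_{r-1}}]
\le4(r-1)\xi+16\xi\le16r\xi .
$$

Comparing with (10) gives $16r\xi>0.1$. Therefore

$$
m>\frac{\Psi_r(J,k)}{160\,rL^2}=\frac{\Psi_r(J,k)}{1.6\cdot10^6\cdot4^\gamma\,r^3},
$$

which completes the proof of Theorem 1. ∎
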